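# On Polynomial-Time Reductions from Item-Level to User-Level Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time compiler from item-level to user-level local differential privacy. Its input is any sequentially interactive $\varepsilon$-private protocol with $N$ users, one example per user, and a $k$-bit output. For any constant $\eta>0$, it produces an $\varepsilon$-private protocol with nearly the same output distribution and $O(N^\eta(N/m+k/\varepsilon^2))$ users holding $m$ examples each. This is optimal up to the factor $N^\eta$. Without privacy, we show that $m$ examples per user reduce the communication of any one-bit-per-example protocol by a factor of about $m^{1-\eta}$, again in polynomial time.

Both results rest on a polynomial-time correlated sampler for distributions on $\ell$-bit strings that are given by their next-bit probabilities. Its disagreement probability is at most $O(\ell^\eta)$ times the Hellinger distance.

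## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) limits what a computation reveals about one unit of data. Under *item-level* DP the unit is a single example. Under *user-level* DP it is all $m$ examples that one person holds. A basic question is how many fewer people are needed when each has many examples, and whether the saving can be obtained efficiently.

With a trusted curator, Ghazi et al. (2023a) obtained a $\sqrt m$ saving for convex optimization without smoothness, and left worst-case polynomial time open. Ghazi et al. (2023b) extended the saving to every item-level algorithm, by a transformation that is computationally inefficient.

In the *local* model (Kasiviswanathan et al., 2011) there is no trusted curator, and a saving of $m$ has been found problem by problem. It holds for discrete distributions (Acharya et al., 2023), smooth convex optimization (Bassily & Sun, 2023), and several estimation problems (Kent et al., 2024; Zhao et al., 2024). Zhao et al. raise the question of whether $n$ users with $m$ examples can do whatever $nm$ users with one example can.

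We show that they almost can, in worst-case polynomial time, provided there are enough users to transmit the answer. The task is arbitrary, and the bound has no further dependence on the dimension or the number of adaptive steps.

### 1.1 Background

There are $n$ users, and user $i$ holds $x_i\in\mathcal Z^m$. For accuracy, all examples are i.i.d. from an unknown distribution $\mathcal D$. Privacy must hold for every dataset.

**Definition 1.1 (Local DP).** In a (sequentially interactive) *protocol*, the users speak once each, in order. User $i$ draws a message from a distribution $R(\cdot\mid u,x_i)$ on a finite set, where $u$ lists the earlier messages and $R$ may depend on public coins. The output is a function of the messages and the public coins. The protocol is *$\varepsilon$-LDP* if $R(y\mid u,x)\le e^\varepsilon R(y\mid u,x')$ for all $y,u,x,x'$ and all values of the coins. It is *item-level* if $m=1$.

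Throughout, $\varepsilon\in(0,1]$, $\beta\in(0,1/2]$, and outputs have $k\ge1$ bits. Implicit constants, including the exponents of polynomials, may depend on $\eta\in(0,1]$.

**Computation.** Operations on real numbers have unit cost. A protocol given to the compiler *has cost $T$* if sampling from $R$, evaluating $R$, and computing the output each take time $T$. We use it only through these three operations.

**A martingale inequality.** For $p\ge2$ and martingale differences $X_1,X_2,\dots$ in $L^p$, we have (Rio, 2009)
$$\Big\|\sum_i X_i\Big\|_p^2\le(p-1)\sum_i\|X_i\|_p^2. \tag{1}$$

### 1.2 Our Results

**User-Level LDP.** Any item-level $\varepsilon$-LDP protocol with $N$ users can be simulated in polynomial time, to total variation distance $\beta$, by a user-level $\varepsilon$-LDP protocol with $O((N/\beta)^\eta(N/m+k/\varepsilon^2))$ users (Theorem 4.1). For gradient methods, convex or not, the additive term is the cost of sending the model once rather than once per iteration (Corollary 4.5).

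**Communication.** Any protocol in which $N$ users send one bit about one example can be simulated in polynomial time by $O(N/m)$ users with $m\le N$ examples each. Apart from the output, they send about $N/m^{1-\eta}$ bits in total (Theorem 5.1). The original protocol need not be private and may depend on very rare events.

**Correlated Sampling.** Two parties with shared randomness can sample exactly from their respective distributions on $\{0,1\}^\ell$ and disagree with probability $O(\ell^\eta H)$, where $H$ is the Hellinger distance. Each needs only its own next-bit probabilities and expected polynomial time (Corollary 3.3). Coupling one bit at a time can give disagreement of order $\sqrt\ell\,H$.

**Tightness of our Bounds.** In both simulations, each of the two terms is necessary for some task, even with unlimited computation (Appendix C).

| | One example per user | Polynomial time (our results) | Lower bound |
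|---|---|---|---|
| Users, any $\varepsilon$-LDP protocol | $N$ | $N^\eta(N/m+k/\varepsilon^2)$ | $N/m+k/\varepsilon^2$ |
| Bits, any one-bit protocol | $N$ | $N\log^2N/m^{1-\eta}+k$ | $N/m+k$ |

*Table 1. Bounds up to constant factors, for constant $\beta$ and $\eta$.*

## 2 Technical Overview

**A Transcript that Only the Users Know.** A server that hears from $N/m$ users cannot learn an $N$-step transcript. A user, however, can estimate each next-bit probability to within about $\varepsilon/\sqrt m$. Her estimate of the law of the next $\ell$ bits is therefore at Hellinger distance about $\varepsilon\sqrt{\ell/m}$ from the truth, which is small until $\ell$ approaches $m/\varepsilon^2$. With correlated sampling, a public seed determines a block of $\ell$ bits on which the users agree and which they never send. Only the final output is transmitted.

**The Computational Obstacle.** Optimal correlated sampling (Broder, 1997; Kleinberg & Tardos, 2002; Holenstein, 2007) takes time exponential in $\ell$. Coupling bit by bit is efficient, but its errors add linearly. It supports only blocks of length about $\sqrt m/\varepsilon$.

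**Soft Samplers.** Our sampler returns a string together with an *amplitude* in $[0,1]$. The amplitude vanishes wherever an arbitrarily small change in the probabilities would change the string.

When $r$ such samplers are run in sequence and their amplitudes are multiplied, the errors add in squares and so grow only by a factor $O(\sqrt r)$. The amplitude, however, becomes exponentially small in $r$. We restore it by racing many independent copies and taking the winner's lead as the new amplitude. The race increases the error by a constant factor *that does not depend on $r$*. Alternating the two steps, with $r$ a large constant, gives error growth $\ell^{1/2+\eta}$ in polynomial time.

**From Soft Samplers to Protocols.** Empirical probabilities give a slightly biased law, and this bias would accumulate over the blocks. In the private protocol, users correct it with a weight, and the server accepts each seed with probability proportional to their average weighted vote. In the non-private protocol, one user generates each block from a random permutation of her examples, which has no bias.

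**Comparison to Previous Work.** Our starting point is the observation of Ghazi et al. (2023a) that, on randomly permuted data, one user's examples act at scale $1/\sqrt m$. Ghazi et al. (2021) introduced correlated sampling to user-level privacy, and Bun et al. (2023) made that approach generic. In both works each user has enough examples to solve the task alone, which we do not assume. Acharya et al. (2021) studied communication with several examples per user for discrete distributions. Feldman & Ghazi (2017) studied the reverse simulation, of queries on tuples by queries on single examples.

Several of our ingredients have precedents:

- Weights that vanish on boundaries, and the additivity of squared Hellinger distance, underlie the exponential-time rounding schemes of Kindler et al. (2008) and Barak et al. (2008).
- Poisson races are used by Li & El Gamal (2018).
- Compression against the receiver's own estimate is due to Braverman & Rao (2011).
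- Alternating a gaining step with a constant-loss repair follows the pattern of Dinur (2007).

Hopkins et al. (2024) point to the lack of efficient rounding schemes of this quality, and Daliri et al. (2024) study symbol-by-symbol coupling. We are not aware of an earlier polynomial-time sampler or compiler with our guarantees.

## 3 Correlated Sampling in Polynomial Time

A *source* $\theta$ assigns a distribution $\theta(\cdot\mid u)$ on $\{0,1\}$ to every binary string $u$. Write $Q_\theta(v\mid u)=\prod_t\theta(v_t\mid uv_{<t})$. Fix an integer $p\ge2$. For two sources $\theta,\theta'$, let
$$d_u^p=\sum_{b\in\{0,1\}}\big|\theta(b\mid u)^{1/p}-\theta'(b\mid u)^{1/p}\big|^p,\qquad H_{\ell,u}^2=\sum_{v\in\{0,1\}^\ell}\Big(\sqrt{Q_\theta(v\mid u)}-\sqrt{Q_{\theta'}(v\mid u)}\Big)^2 .$$

**Definition 3.1.** A *soft sampler* of length $\ell$ and rate $\rho$ draws a seed $\omega$ from a fixed distribution. Given $\omega$, a prefix $u$ and oracle access to $\theta$, it deterministically returns a *label* $v\in\{0,1\}^\ell$ and an *amplitude* $A\in[0,1]$. Let $\Phi_\theta(u,\omega)\in\mathbb R^{\{0,1\}^\ell}$ be the vector equal to $A$ at the label and $0$ elsewhere. We require
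$$\mathbb E_\omega\big[\Phi_\theta(u,\omega)_v^{\,p}\big]=\rho\,Q_\theta(v\mid u)\quad\text{for all }\theta,u,v. \tag{2}$$
The *distortion* $D_u$ between $\theta$ and $\theta'$ is defined by $D_u^p=\rho^{-1}\,\mathbb E_\omega\|\Phi_\theta(u,\omega)-\Phi_{\theta'}(u,\omega)\|_p^p$.

**Theorem 3.2.** *Fix $p\ge2$, $\eta\in(0,1]$ and an integer $r\ge(45p^{3/2})^{1/\eta}$. For every power $\ell$ of $r$, there is a soft sampler of length $\ell$ and rate at least $1/(e(p+1))$. Its running time is bounded by a function of the seed alone, with expectation $O(\ell^{c})$ for some $c=c(p,r)$. For all $\theta,\theta',u$:*

*(a) If $d_w\le\sigma$ for all $w$ and $\ell^{1/2+\eta}\sigma\le1/(pr^2)$, then $D_u\le\ell^{1/2+\eta}\sigma$.*

*(b) $D_u^p\le\ell^{2p}\sum_{|w|<\ell}Q_\theta(w\mid u)\,d_{uw}^p$.*

*(c) If $p=2$, then $D_u\le\ell^\eta H_{\ell,u}$.*

**Corollary 3.3.** *For every $\eta>0$, there is an algorithm that samples exactly from $Q_\theta(\cdot\mid u)$ on $\{0,1\}^\ell$ in expected time $\mathrm{poly}(\ell)$. When it is run with the same coins on $\theta$ and $\theta'$, its outputs differ with probability $O(\ell^\eta H_{\ell,u})$.*

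*Proof.* Pad $\ell$ to a power of $r$ with fair bits and take $p=2$. Draw independent pairs $(\omega,U)$, with $U$ uniform on $(0,1)$, and output the first label for which $U\le A^2$. By (2), the output has the right law.

Let $t=\frac1{2\rho}\mathbb E\sum_v|(\Phi_\theta)_v^2-(\Phi_{\theta'})_v^2|$. By Cauchy–Schwarz, $t\le D_u$. In one trial, both runs accept the same label with probability $\rho(1-t)$, and at least one accepts with probability at most $\rho(1+t)$. Hence they disagree with probability at most $2t\le 2D_u$, and (c) applies. ∎

### 3.1 Concatenation & Racing

The *$r$-fold concatenation* of a soft sampler runs it $r$ times with independent seeds, each time extending the prefix by the label just obtained. It returns the joined labels and the product of the amplitudes. This is a soft sampler of length $r\ell$ and rate $\rho^r$. Let $D'_u$ denote its distortion, and let $\mathcal W$ be the set of strings of length $0,\ell,\dots,(r-1)\ell$.

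**Lemma 3.4.**

*(a) If $D_w\le\delta\le1/(pr^2)$ for all $w$, then $D'_u\le5\sqrt{pr}\,\delta$.*

*(b) $(D'_u)^p\le r^{p-1}\sum_{w\in\mathcal W}Q_\theta(w\mid u)D_{uw}^p$.*

*(c) If $p=2$, then $(D'_u)^2\le\sum_{w\in\mathcal W}\sqrt{Q_\theta(w\mid u)Q_{\theta'}(w\mid u)}\,D_{uw}^2$.*

*Proof.* Consider tuples $(\omega_1,v_1,\dots,\omega_r,v_r)$, with the seed distribution on each $\omega_i$ and counting measure on each $v_i\in\{0,1\}^\ell$. Let
$$a_i=\rho^{-1/p}\,\Phi_\theta(uv_1\cdots v_{i-1},\omega_i)_{v_i}.$$
Define $b_i$ in the same way from $\theta'$, and set $f_i=b_i-a_i$. For any fixed earlier coordinates, as functions of $(\omega_i,v_i)$,
$$\|a_i\|_p=\|b_i\|_p=1,\qquad\|f_i\|_p=D_{uv_1\cdots v_{i-1}}.$$
Moreover $D'_u=\|\prod_i b_i-\prod_i a_i\|_p$. We compute norms of products by integrating out the coordinates from last to first.

(a) Expand $\prod_i(a_i+f_i)-\prod_i a_i$. The terms with at least two factors $f_i$ have total norm at most $(1+\delta)^r-1-r\delta\le(r\delta)^2\le\delta$. It remains to bound $S=\sum_if_i\prod_{j\ne i}a_j$.

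Where some $a_i$ vanishes, at most one term of $S$ is nonzero. This region therefore contributes at most $r^{1/p}\delta\le\sqrt r\,\delta$ to the norm.

Elsewhere, $S=(\prod_j a_j)\sum_iX_i$ with $X_i=f_i/a_i$. Its norm there is that of $\sum_i X_i$ under the probability density $\prod_j a_j^p$. Under this density, $\mathbb E[|X_i|^p\mid\text{past}]\le\delta^p$ and $\mathbb E[X_i\mid\text{past}]=\int a_i^{p-1}f_i$. Taylor's theorem gives
$$0\le b_i^p-a_i^p-p\,a_i^{p-1}f_i\le\tbinom p2\max(a_i,b_i)^{p-2}f_i^2 .$$
Integrate, using $\int a_i^p=\int b_i^p$, Hölder's inequality and $\int\max(a_i,b_i)^p\le2$. This gives $|\mathbb E[X_i\mid\text{past}]|\le p\delta^2$. By (1),
$$\Big\|\sum_iX_i\Big\|_p\le2\sqrt{pr}\,\delta+rp\delta^2\le2\sqrt{pr}\,\delta+\delta .$$
The three contributions add up to at most $5\sqrt{pr}\,\delta$.

(b) Write $\prod b_i-\prod a_i=\sum_ia_1\cdots a_{i-1}f_i\,b_{i+1}\cdots b_r$. The $p$th power of the norm of the $i$th term is $\sum_{|w|=(i-1)\ell}Q_\theta(w\mid u)D_{uw}^p$. Apply the triangle and power-mean inequalities.

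(c) We have
$$\tfrac12(D'_u)^2=1-\int\prod_ia_ib_i=\sum_i\int\Big(\prod_{j<i}a_jb_j\Big)\Big(1-\int a_ib_i\Big).$$
For $w=v_1\cdots v_{i-1}$, the last factor is $D_{uw}^2/2$. By Cauchy–Schwarz and (2), the integral of $\prod_{j<i}a_jb_j$ over the seeds is at most $\sqrt{Q_\theta(w\mid u)Q_{\theta'}(w\mid u)}$. ∎

The second operation restores the rate.

> **Algorithm 1: Race**
>
> **Input:** a soft sampler of rate $\rho$, a source $\theta$, a prefix $u$.
>
> **Seed:** a $\mathrm{Poisson}(1/\rho)$ number of independent pairs $(\omega_j,U_j)$, with $U_j$ uniform on $(0,1)$.
>
> 1. Run the given sampler with each $\omega_j$, obtaining $(v_j,A_j)$.
> 2. Set the score $s_j=(1-U_j/A_j^p)_+$, with $s_j=0$ if $A_j=0$.
> 3. Return the label with the highest score. The amplitude is the highest score minus the second highest.
>
> Missing scores count as $0$. If the amplitude is $0$, the label is the all-zero string.

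**Lemma 3.5.** *Race is a soft sampler of rate $\rho_*=\int_0^1g^pe^{-g}\,dg\ge1/(e(p+1))$. Its distortion is at most $9p$ times that of the given sampler, for every $\rho$.*

*Proof.* For $t\in[0,1]$, (2) gives
$$\Pr[s_j>t,\ v_j=v]=(1-t)\,\rho\,Q_\theta(v\mid u).$$
So the pairs $(s_j,v_j)$ with $s_j>0$ form a Poisson process of intensity $ds\times Q_\theta(\cdot\mid u)$ on $(0,1)\times\{0,1\}^\ell$. In particular, their labels have law $Q_\theta(\cdot\mid u)$ and are independent of the scores. The amplitude exceeds $g\in(0,1)$ with probability $\int_g^1e^{-(1-s)}e^{-g}\,ds=e^{-g}-e^{-1}$. This proves (2) with rate $\rho_*$.

For the distortion, let $y_j$ be the vector equal to $s_j$ at $v_j$ and $0$ elsewhere, and define $y_j'$ from $\theta'$. Coordinate $v$ of the output vector is
$$\max_j\Big((y_j)_v-\max_{i\ne j}\|y_i\|_\infty\Big)_+ .$$
It changes by at most $2\max_j\|y_j-y'_j\|_\infty$ when $\theta$ is replaced by $\theta'$. At most two coordinates change, so the $p$th power of the $\ell_p$-norm of the change is at most $2^{p+1}\sum_j\|y_j-y_j'\|_p^p$.

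Each coordinate of $y_j$ equals $(1-U_j/a^p)_+$, where $a$ is the same coordinate of $\Phi_\theta(u,\omega_j)$. For $0\le a<b\le1$, the difference $(1-U/b^p)_+-(1-U/a^p)_+$ vanishes unless $U<b^p$. It never exceeds $1-a^p/b^p\le p(b-a)/b$. Its $p$th moment is therefore at most $p^p(b-a)^p$.

Hence $\mathbb E\|y_j-y'_j\|_p^p\le p^p\rho D_u^p$. There are $1/\rho$ indices in expectation, so $\rho$ cancels. The new distortion is at most $2p\,(2/\rho_*)^{1/p}D_u\le9pD_u$. ∎

### 3.2 The Recursive Sampler

*Proof of Theorem 3.2.* The level-$0$ sampler uses a uniform bit $b$ as its seed and returns label $b$ with amplitude $\theta(b\mid u)^{1/p}$. It has rate $1/2$ and distortion $d_u$. The level-$(i+1)$ sampler is Race applied to the $r$-fold concatenation of the level-$i$ sampler. We use level $h=\log_r\ell$.

Each level makes at most $r(e(p+1))^r$ calls in expectation to the level below, and the seed alone determines their number. This gives the running time.

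For (a), Lemmas 3.4(a) and 3.5 show that each level multiplies the bound on the distortion by $45p^{3/2}\sqrt r\le r^{1/2+\eta}$. The hypothesis of Lemma 3.4(a) holds at every level, because the bounds increase with the level and the last one is at most $1/(pr^2)$.

For (b), each level contributes a factor $(9p)^pr^{p-1}\le r^{2p}$.

For (c), telescoping as in Lemma 3.4(c) gives the identity
$$H_{r\ell,u}^2=\sum_{w\in\mathcal W}\sqrt{Q_\theta(w\mid u)Q_{\theta'}(w\mid u)}\,H_{\ell,uw}^2.$$
Since $d_u=H_{1,u}$, induction yields $D_u\le18^hH_{\ell,u}\le\ell^\eta H_{\ell,u}$. ∎

## 4 User-Level LDP

**Theorem 4.1.** *Fix $\eta>0$. Let $\Pi$ be an item-level $\varepsilon$-LDP protocol with $N$ users, cost $T$ and a $k$-bit output. For every $m$ and $\beta$, there is an $\varepsilon$-LDP protocol $\Pi'$ with $m$ examples per user and*
$$n=O\Big(\Big(\frac N\beta\Big)^{\eta}\Big(\frac Nm+\frac k{\varepsilon^2}\Big)\Big)$$
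*users such that, for every $\mathcal D$, the outputs of $\Pi$ and $\Pi'$ are within total variation distance $\beta$. Each user sends one bit. All parties run in worst-case time $\mathrm{poly}(N,m,T,1/\beta)$.*

**One-Bit Messages.** We first apply the reduction of Bassily & Smith (2015). Fix any $z_0\in\mathcal Z$. To simulate one step of $\Pi$, draw $y\sim R(\cdot\mid u,z_0)$ publicly. A fresh user with example $z$ accepts it with probability
$$\frac{R(y\mid u,z)}{2e^\varepsilon R(y\mid u,z_0)}\in(0,1/2].$$
Repeat until someone accepts.

Acceptance probabilities for different $z$ are within a factor $e^\varepsilon$. Rejection probabilities are within a factor $2-e^{-\varepsilon}\le e^\varepsilon$. Each attempt succeeds with probability exactly $1/(2e^\varepsilon)$, and the accepted $y$ has the right law. Thus $O(N+\log(1/\beta))$ users suffice, except with probability $\beta/2$.

We therefore assume that messages are bits and that both values always have positive probability. It suffices to prove the theorem for such protocols with $12\eta$ in place of $\eta$. Fix the public coins of $\Pi$, and extend it with fair bits after step $N$. Its transcript is then generated by the source $\theta(b\mid u)=\mathbb E_{z\sim\mathcal D}R(b\mid u,z)$. Write $Q=Q_\theta$.

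**Parameters.** Let
$$M=N/\beta,\quad\gamma=M^{-\eta},\quad p=\lceil3/\eta\rceil+2,\quad s=\lfloor m/(p+1)\rfloor,\quad\sigma=\frac{\varepsilon}{\gamma\sqrt s}.$$
Take the least $r$ allowed in Theorem 3.2. Let $\ell$ be the largest power of $r$ that is at most $\min\{N,\gamma^8s/\varepsilon^2\}$. Then
$$\sqrt\ell\,\sigma\le\gamma^3,\qquad\ell^{1/2+\eta}\sigma\le\gamma^2. \tag{3}$$

We may assume that $M$ exceeds any given constant depending on $\eta$, that $\gamma^8s\ge1$, and that the protocol below has at most $N$ users. In every other case, running $\Pi$ on one example per user already meets the bound. In particular, $k\le N$ and $1/\varepsilon^2\le N$. We call a quantity *negligible* if it is $O_C(M^{-C})$ for every $C$.

### 4.1 What a User Computes

A user splits her examples $x$ into groups $0,\dots,p$ of size $s$. Let $\hat\theta^{(g)}(b\mid u)$ be the average of $R(b\mid u,z)$ over group $g$. Write $\hat\theta=\hat\theta^{(0)}$ and $\hat Q=Q_{\hat\theta}$. In this subsection $u$ is a fixed prefix, which we drop from $Q(\cdot\mid u)$ and $\Phi(u,\cdot)$.

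Call a string $w$ *bad* for $x$ if $|\hat\theta^{(g)}(b\mid w)/\theta(b\mid w)-1|>\sigma$ for some $g$ and $b$. By privacy, the values $R(b\mid w,z)/\theta(b\mid w)$ lie in an interval of length $e^\varepsilon-1\le2\varepsilon$. By Hoeffding's inequality, a fixed string is bad with probability at most $4(p+1)e^{-1/(2\gamma^2)}$, which is negligible.

Let $\tilde\theta$ equal $\theta$ at bad strings and $\hat\theta$ elsewhere, and write $\tilde Q=Q_{\tilde\theta}$. For each $t\le\ell$ and each $x$,
$$\sum_{|w|=t}\tilde Q(w)^2/Q(w)\le(1+\sigma^2)^t\le e .$$
By Cauchy–Schwarz, it follows that
$$\mathbb E_x\sum_{|w|<\ell}\big(Q(w)+\tilde Q(w)\big)\mathbf 1[uw\text{ is bad}]\quad\text{is negligible.} \tag{4}$$

**Lemma 4.2.** $\Pr_{x,\omega}\big[\|\Phi_{\hat\theta}(\omega)-\Phi_\theta(\omega)\|_\infty>\gamma\big]=O(\gamma^p)$.

*Proof.* Since $|t^{1/p}-1|\le|t-1|$ for $t\ge0$, the pair $(\theta,\tilde\theta)$ has $d_w\le\sigma$ everywhere. By Theorem 3.2(a) and (3), its distortion is at most $\gamma^2$.

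The pair $(\tilde\theta,\hat\theta)$ has $d_w^p\le2\cdot\mathbf 1[w\text{ is bad}]$. By Theorem 3.2(b) and (4), the expected $p$th power of its distortion is negligible.

Hence $\mathbb E\|\Phi_{\hat\theta}-\Phi_\theta\|_p^p=O(\gamma^{2p})$, and Markov's inequality gives the claim. ∎

The remaining groups correct the bias of $\hat Q$. For $v\in\{0,1\}^\ell$, define
$$\xi_t^{(g)}=\frac{\hat\theta^{(g)}(v_t\mid uv_{<t})}{\hat\theta(v_t\mid uv_{<t})}-1,\qquad G(v)=1+\sum_{j=1}^p\ \sum_{t_1<\dots<t_j}\xi_{t_1}^{(1)}\cdots\xi_{t_j}^{(j)} .$$
Dynamic programming computes $G(v)$ from the $\xi_t^{(g)}$ in $O(p\ell)$ operations. Let $\bar G(v)$ be $G(v)$ clipped to $[1/2,3/2]$. The next lemma is proved in Appendix A.

**Lemma 4.3.** $\sum_v\big|\mathbb E_x[\hat Q(v)\bar G(v)]-Q(v)\big|=O(\gamma^p)$.

### 4.2 The Compiled Protocol

A *poll* uses $\lceil\gamma^{-3}/\varepsilon^2\rceil$ fresh users. Each computes a number $y\in[0,1]$ and sends the bit $1$ with probability $(1+(e^\varepsilon-1)y)/(e^\varepsilon+1)$. The server forms the linear unbiased estimate of $\mathbb E\,y$, which has magnitude $O(1/\varepsilon)$. By Hoeffding's inequality, its error exceeds $\gamma$ with negligible probability.

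> **Algorithm 2: Compile$(\Pi)$**
>
> Before speaking, each user runs the sampler of Theorem 3.2 with her own $\hat\theta$ on the accepted seeds, in order. The joined labels form her copy of the current prefix.
>
> For each of $\lceil N/\ell\rceil$ blocks, repeat the following *trial* until a seed is accepted. Abort if $\lceil1/\gamma\rceil$ trials fail.
>
> 1. Draw a public seed $\omega$. A polled user runs the sampler on $\omega$ from her prefix and obtains $(\hat v,\hat A)$.
> 2. Poll $\hat A$, and let $\tilde A$ be the estimate clipped to $[0,1]$. If $\tilde A<8\gamma$, reject $\omega$.
> 3. Poll $Y=\min\{1,\hat A^p\bar G(\hat v)/(3\tilde A)^p\}$, and let $Z$ be the estimate clipped to $[0,1]$.
> 4. Accept $\omega$ with probability $\tilde A^pZ$.
>
> Finally, poll each bit of the output that $\Pi$ gives on the user's copy of the transcript, and round the estimates.

Fix a prefix $u$ and suppose that every polled user holds it. Let $(v^*,A)$ be the label and amplitude that $\omega$ gives under the true source $\theta$. Let $\kappa=3^{-p}\rho$, where $\rho$ is the rate of the sampler, so that $\kappa=\Omega(1)$.

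**Lemma 4.4.** *In one trial,*
$$\sum_v\big|\Pr[\text{accept},\ v^*=v]-\kappa\,Q(v\mid u)\big|=O(\gamma^{p-1}).$$
*The probability that the trial accepts and an independent user obtains $\hat v\ne v^*$ is also $O(\gamma^{p-1})$.*

*Proof.* Fix $\omega$. Call a user *close* if $\|\Phi_{\hat\theta}-\Phi_\theta\|_\infty\le\gamma$, and let $\pi$ be the probability that a user is not close. A close user has $|\hat A-A|\le\gamma$. If $A>\gamma$, she also has $\hat v=v^*$.

Let $\alpha$ be the acceptance probability given $\omega$, and let $F(v)=\mathbb E_x[\hat A^p\bar G(\hat v)\mathbf 1[\hat v=v]]$. We claim that
$$\sum_v\big|3^p\alpha\,\mathbf 1[v=v^*]-F(v)\big|=O(\gamma^p+\pi/\gamma). \tag{5}$$
This is trivial if $\pi>\gamma$. Otherwise $|\mathbb E\hat A-A|\le2\gamma$, so $|\tilde A-A|\le3\gamma$ except with negligible probability. There are two cases.

If $A\le11\gamma$, then $\alpha\le(14\gamma)^p$ up to a negligible term, and $\sum_vF(v)\le\frac32((12\gamma)^p+\pi)$. So (5) holds.

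If $A>11\gamma$, condition on any $\tilde A$ within $3\gamma$ of $A$. Then $\tilde A\ge8\gamma$, and a close user has $|\hat A-\tilde A|\le\tilde A/2$. Her value $Y$ is not truncated and lies in $[6^{-p}/2,\,3/8]$. Thus $\mathbb E\,Y\in[\gamma,1-\gamma]$ for large $M$, and clipping changes the mean of $Z$ negligibly. Up to a negligible term, the acceptance probability is
$$\tilde A^p\,\mathbb E\,Y=3^{-p}F(v^*)\pm O(\pi).$$
Also $\sum_{v\ne v^*}F(v)\le2\pi$. This proves (5).

Now average over $\omega$. Lemma 4.2 gives $\mathbb E\,\pi=O(\gamma^p)$, and (2) gives $\mathbb E_\omega F(v)=\rho\,\mathbb E_x[\hat Q(v)\bar G(v)]$. The first assertion follows from Lemma 4.3.

For the second, $\hat v\ne v^*$ requires that the user is not close or that $A\le\gamma$. In the latter case, we showed that $\alpha=O(\gamma^p+\pi/\gamma)$. ∎

*Proof of Theorem 4.1.*

**Privacy Analysis.** Each user sends one bit. For every dataset, both of its values have probability between $1/(e^\varepsilon+1)$ and $e^\varepsilon/(e^\varepsilon+1)$. So the protocol is $\varepsilon$-LDP.

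**Accuracy Analysis.** Consider an ideal run in which a hidden transcript is built from the labels $v^*$ of the accepted seeds, and each user is told its current prefix. Given that prefix, the trials of a block are i.i.d. By Lemma 4.4, a block aborts with negligible probability, and its label is within $O(\gamma^{p-1})$ of $Q(\cdot\mid u)$ in total variation. The hidden transcript is therefore within $O(N\gamma^{p-1})$ of the transcript of $\Pi$. The final polls recover its output except with negligible probability.

In the ideal run, a user's data is independent of all earlier blocks. Apply the second part of Lemma 4.4, with a union bound over users, blocks and trials. Except with probability $O(N^2\gamma^{p-2})$, every user obtains the label $v^*$ from every earlier accepted seed when she starts from the correct prefix. On this event, by induction on the blocks, every user reconstructs the hidden transcript, and the real and ideal runs coincide.

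The total error is $O(N^2\gamma^{p-2})=O(N^2/M^3)=O(\beta/M)$. This is at most $\beta/2$ for large $M$.

**Users and Running Time.** There are $O(1+N\varepsilon^2/(\gamma^8m))$ blocks, each with $O(\gamma^{-4}/\varepsilon^2)$ users. The final polls use $O(k\gamma^{-3}/\varepsilon^2)$ users. The total is $O(\gamma^{-12}(N/m+k/\varepsilon^2))$.

To make the time bound hold in the worst case, abort whenever a public seed's time bound exceeds $M^3$ times its expectation. There are $O(N/\gamma)$ seeds, so this adds at most $\beta/2$ to the error for large $M$. Each oracle call to $\hat\theta$ takes time $O(mT)$. ∎

### 4.3 Stochastic Optimization

As an illustration, let $f(w;z)$ be $1$-Lipschitz in $w\in\mathbb R^d$, and let $\mathcal L(w)=\mathbb E_z f(w;z)$.

**Corollary 4.5.** *Fix $\eta>0$ and let $\alpha\in(0,1/2]$. In polynomial time, a user-level $\varepsilon$-LDP protocol with*
$$n=O\Big(\Big(\frac d{\varepsilon\alpha}\Big)^\eta\,\frac d{\varepsilon^2}\Big(1+\frac1{m\alpha^{c}}\Big)\Big)$$
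*users achieves each of the following.*

*(i) With $c=2$: expected excess risk $O(\alpha)$, if $f$ is convex on a convex set of diameter $1$ with efficient projection.*

*(ii) With $c=4$: $\mathbb E\|\nabla\mathcal L(\hat w)\|=O(\alpha)$, if $\mathcal L$ is $1$-smooth on $\mathbb R^d$ and $\mathcal L(0)-\inf\mathcal L\le1$.*

*Proof.* We use a one-bit form of the gradient randomizer of Duchi et al. (2018). Draw a public uniform unit vector $e$. A user with subgradient $g$ privately reports $\|g\|\,\mathrm{sign}\langle e,g\rangle$ by randomized response. Multiplying the unbiased estimate by $e/\mathbb E|e_1|$ gives an unbiased gradient of norm $O(\sqrt d/\varepsilon)$.

Stochastic gradient descent then needs $N=O(d/(\varepsilon^2\alpha^c))$ steps; for (ii), see Ghadimi & Lan (2013). Round its output to Euclidean precision $\alpha$, which takes $k=O(d\log N)$ bits. In case (i), the server projects the result back onto the set. Apply Theorem 4.1 with $\beta=\alpha$ and a smaller $\eta$. ∎

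## 5 Communication

Without privacy, next-bit probabilities can be tiny, and a user cannot estimate them to small relative error. Here we use part (c) of Theorem 3.2 and let users explicitly correct the sampler.

**Theorem 5.1.** *Fix $\eta>0$. Let $\Pi$ be any protocol of cost $T$ in which $N$ users each send one bit about one example, and whose output has $k$ bits. For every $m\le N$ and $\beta$, there is a protocol with $O(N/m)$ users, $m$ examples per user, and expected total communication*
$$O\big(Nm^{\eta-1}\log^2(N/\beta)\big)+k,$$
*whose output is within total variation distance $\beta$ of that of $\Pi$ for every $\mathcal D$. All parties run in worst-case time $\mathrm{poly}(N,T,1/\beta)$.*

For $b$-bit messages, the theorem applies with $N$ replaced by $O(2^b(N+\log(1/\beta)))$. To see this, propose uniform messages publicly until a fresh user confirms that the proposal is her own message.

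Append private coins to each example, so that $R(b\mid u,z)\in\{0,1\}$. Define $\theta$ and $Q$ as before, and fix a prefix $u$. For a tuple $x$ of $m'$ examples, let $Q_x$ be the law of the next $\ell$ bits when $\Pi$ is fed the examples of $x$ in uniformly random order. Then $\mathbb E_xQ_x=Q$. The next lemma is proved in Appendix B.

**Lemma 5.2.** *If $\ell\le m'/2$, then $\mathbb E_x\mathrm{KL}(Q_x\|Q)\le\log2$.*

For an independent group of $s$ examples, we now use the add-one estimate
$$\hat\theta(b\mid w)=\frac{1+\sum_zR(b\mid w,z)}{s+2}.$$
If $K\sim\mathrm{Bin}(s,a)$ with $a>0$, then $\mathbb E[1/(K+1)]\le1/((s+1)a)$. So the expected $\chi^2$-divergence from $\theta(\cdot\mid w)$ to $\hat\theta(\cdot\mid w)$ is at most $1/(s+1)$. The chain rule gives
$$\mathbb E\,\mathrm{KL}(Q\|\hat Q)\le\frac\ell{s+1}. \tag{6}$$
By independence and $\mathbb E_xQ_x=Q$,
$$\mathbb E\,\mathrm{KL}(Q_x\|\hat Q)=\mathbb E\,\mathrm{KL}(Q_x\|Q)+\mathbb E\,\mathrm{KL}(Q\|\hat Q)\le\log2+\frac\ell{s+1}. \tag{7}$$

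*Proof of Theorem 5.1.* Let $M=N/\beta$ and $g=\lceil C\log M\rceil$ for a large constant $C$. If $m<4g$, each user runs $m$ steps of $\Pi$ and sends them, which meets the bound.

Otherwise, take $p=2$ and let $\ell=r^h$ be the largest power of $r$ that is at most $m/4$. Each user sets aside $m'=\lceil m/2\rceil$ examples $x$. She divides the rest into $g$ groups of size $s=\lfloor m/(2g)\rfloor$. There is one user per block of $\ell$ steps, and the last user also sends the output. Assume for now that she can evaluate the source $\theta_x$ of next-bit probabilities of $Q_x$.

**Encoding.** The user runs the sampler with $\theta_x$ on successive public seeds and accepts each with probability $A^2$. She announces the index of the first accepted seed. Its label has law $Q_x$, and hence law $Q$ after averaging over $x$.

The accepted seed defines a tree of *winning calls*. Its root is the level-$h$ call. The children of a call are the $r$ calls in the concatenation that won its race. The user *marks* a call if at least $3/4$ of her groups reproduce its label when run on its prefix and seed.

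She describes the tree recursively from the root:

- For a marked call, she sends only a flag.
- For an unmarked level-$0$ call, she also sends its label.
- For any other unmarked call, she also sends the index of the race's winner and then describes the children.

**Decoding.** Later users read this description from left to right. At a marked call they take the majority label among their own groups.

Consider the ideal run in which every user is given the correct prefix. By Hoeffding's inequality, a call that a random group reproduces with probability below $2/3$ is marked with probability $e^{-\Omega(g)}$. Any other call is decoded wrongly with probability $e^{-\Omega(g)}$. There are $O(N)$ calls and $O(N)$ users. Except with probability $\beta/2$, all decoding is correct and the real and ideal runs coincide.

**Communication Analysis.** Say that a call is *tilted* if, given its prefix, its seed has density $A^2/\rho$ relative to the seed distribution. The root is tilted.

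In a race, the seeds with positive scores are tilted and independent of the scores, by the Poisson argument of Lemma 3.5. Tilting the race reweights only the scores, so its winner is still tilted. A tilted concatenation is a sequence of tilted calls. By induction, every winning call is tilted, and its prefix is distributed according to $Q_x$.

If two sources give different labels, then $A^2\le\|\Phi-\Phi'\|_2^2$. So a group fails to reproduce a tilted level-$i$ call with probability at most $D^2\le r^{2\eta i}H^2$. Here $H$ compares the conditional laws of that call's label under $Q_x$ and $\hat Q$. By Markov's inequality, the probability that the call is unmarked is at most four times the expectation of this bound.

Use $H^2\le\mathrm{KL}$, the chain rule and (7). The expected number of unmarked calls is at most
$$\sum_{i=0}^h4r^{2\eta i}\Big(\log2+\frac\ell{s+1}\Big)=O(m^{2\eta}\log M).$$

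As in Section 4, abort if a seed's time bound exceeds a sufficiently large polynomial in $M$, or if a user rejects $g$ seeds. This has probability at most $\beta/4$. Every index then has $O(\log M)$ bits, so a block costs $O(m^{2\eta}\log^2M)$ bits in expectation. Replacing $\eta$ by $\eta/2$ gives the claimed total.

**Computing $\theta_x$.** The probability $Q_x(w)$ is $1/m'!$ times the permanent of an $m'\times m'$ zero-one matrix. Its first $|w|$ rows record which examples produce the corresponding bit of $w$, and its other rows are all ones. Jerrum et al. (2004) approximate such a permanent within a factor $e^{\pm\zeta}$, with failure probability $\zeta'$, in time $\mathrm{poly}(m,1/\zeta,\log(1/\zeta'))$.

Take $\zeta=M^{-C}$ and $\zeta'=\zeta2^{-\ell-1}$. Conceptually, fix one estimate for every string of length at most $\ell$; the user computes them on demand and stores them. Normalize the estimates for $w0$ and $w1$ to obtain a source, using a fair bit if both vanish.

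Except with probability $\zeta$, the resulting law is within a factor $e^{\pm2\ell\zeta}$ of $Q_x$ at every string. Since $\hat Q\ge(m+2)^{-\ell}$, using this source changes (7) by $O(1)$. It changes the law of the transcript by $O(N\zeta)\le\beta/4$. The rest of the analysis holds for any source. ∎

*Remark.* An algorithm that asks $q$ adaptive statistical queries of tolerance $\tau$ can be implemented as a one-bit protocol with $N=O(q\log(q/\beta)/\tau^2)$. By (6) and Corollary 3.3, $O(N^{1+\eta}/\beta^2)$ examples suffice to reproduce, with probability $1-\beta$ and in expected polynomial time, a run that depends only on $\mathcal D$ and the coins. This is replicability in the sense of Impagliazzo et al. (2022), whose query-by-query rounding has quadratic dependence on $q$.

## 6 Discussion & Open Problems

Our running time is polynomial for each fixed $\eta$, but its exponent is $2^{O(\eta^{-1}\log(2/\eta))}$, so the compiler is not practical as it stands. We do not know whether the loss $\ell^\eta$ in Corollary 3.3 can be made polylogarithmic in polynomial time.

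Our results concern sequentially interactive protocols, and the compiled protocol is interactive even when the original is not. Fully interactive protocols can be more powerful (Joseph et al., 2019), and we leave them open.

## A Proof of Lemma 4.3

Let $\xi_t=\theta(v_t\mid uv_{<t})/\hat\theta(v_t\mid uv_{<t})-1$, and let $e_j$ be the $j$th elementary symmetric polynomial in $\xi_1,\dots,\xi_\ell$. Then $Q(v)/\hat Q(v)=\sum_{j=0}^\ell e_j$. Since the groups are independent, $\mathbb E[G(v)\mid\text{group }0]=\sum_{j\le p}e_j$. The sum in the lemma is therefore at most
$$\mathbb E_x\sum_v\hat Q(v)\,|\bar G(v)-G(v)|\;+\;\mathbb E_x\sum_v\Big|Q(v)-\hat Q(v)\sum_{j\le p}e_j\Big|. \tag{8}$$

Call $v$ *dirty* if $uw$ is bad for some proper prefix $w$ of $v$. The sources $\hat\theta$ and $\tilde\theta$ agree until the first bad prefix, so $\hat Q$ and $\tilde Q$ give the dirty strings the same mass. By (4), this mass and their mass under $Q$ are negligible in expectation.

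By privacy, all $|\xi_t|$ and $|\xi_t^{(g)}|$ are at most $2$. Hence $|G|$ and $|\sum_{j\le p}e_j|$ are at most $(p+1)(2\ell)^p$, and the dirty strings contribute negligibly to (8).

For the remaining strings, fix $x$, and redefine $\xi_t$ and $\xi_t^{(g)}$ to be $0$ whenever $uv_{<t}$ is bad. This changes nothing on those strings. Under $v\sim\hat Q$, each of these sequences is a martingale difference sequence bounded by $2\sigma/(1-\sigma)\le3\sigma$.

Consider the iterated sums $I_0=1$ and $I_j(t)=\sum_{t'\le t}I_{j-1}(t'-1)\,\xi_{t'}^{(j)}$. Applying (1) inductively and using (3),
$$\|I_j(t)\|_p\le(3\sigma\sqrt{p\ell})^j\le\gamma^{2j}\qquad\text{for all }t\le\ell .$$
The same argument gives $\|e_j\|_p\le\gamma^{2j}$ for every $j$.

Thus $\|G-1\|_p\le2\gamma^2$. Since $|\bar G-G|\le2^{p-1}|G-1|^p$, the first term of (8) is $O(\gamma^{2p})$. Up to a negligible amount, the second is at most $\sum_{j>p}\gamma^{2j}=O(\gamma^{2p})$. ∎

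## B Proof of Lemma 5.2

For $v$ with $Q(v)>0$, define
$$\varphi_t(z)=\frac{R(v_t\mid uv_{<t},z)}{\theta(v_t\mid uv_{<t})}-1\in L^2(\mathcal D).$$
Each $\varphi_t$ has mean zero in $z$. Under $v\sim Q$, we also have $\mathbb E[\varphi_t\mid v_{<t}]=0$ as an element of $L^2(\mathcal D)$, and
$$\mathbb E[\|\varphi_t\|^2\mid v_{<t}]\le\sum_b\big(1-\theta(b\mid uv_{<t})\big)=1.$$

Let $I_0=1$ and $I_j(t)=\sum_{t_1<\dots<t_j\le t}\varphi_{t_1}\otimes\dots\otimes\varphi_{t_j}\in L^2(\mathcal D^j)$. Then $I_j(t)=I_j(t-1)+I_{j-1}(t-1)\otimes\varphi_t$, and the last term has conditional mean zero. By induction and Pascal's rule, $\mathbb E_v\|I_j(t)\|^2\le\binom tj$.

Write $x=(z_1,\dots,z_{m'})$. The ratio $Q_x(v)/Q(v)$ is the average of $\prod_t(1+\varphi_t(z_{\iota(t)}))$ over injections $\iota:[\ell]\to[m']$. Expanding the product gives the Hoeffding decomposition
$$\frac{Q_x(v)}{Q(v)}=\sum_{j=0}^\ell\binom{m'}j^{-1}\sum_{S\subseteq[m'],\,|S|=j}\bar I_j(z_S),$$
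where $\bar I_j$ is the symmetrization of $I_j(\ell)$. Terms with different $S$ are orthogonal, because $\bar I_j$ has mean zero in each argument. Symmetrization does not increase the norm, so
$$\mathbb E_{v\sim Q}\,\mathbb E_x\Big(\frac{Q_x(v)}{Q(v)}\Big)^2\le\sum_{j=0}^\ell\frac{\binom\ell j}{\binom{m'}j}\le\sum_{j\ge0}\Big(\frac\ell{m'}\Big)^j\le2 .$$
By Jensen's inequality, $\mathbb E_x\mathrm{KL}(Q_x\|Q)\le\log2$. ∎

## C On Lower Bounds

These bounds are standard; see also Kent et al. (2024). For an $\varepsilon$-LDP randomizer $R$ and input distributions $P,P'$, Duchi et al. (2018) prove
$$\mathrm{KL}(RP\|RP')\le4(e^\varepsilon-1)^2\,d_{\mathrm{tv}}(P,P')^2 .$$

Consider distinguishing coins of bias $1/2-\alpha$ and $1/2+\alpha$. At the item level, $N=O(1/(\varepsilon\alpha)^2)$ users suffice. For $m$ tosses, $d_{\mathrm{tv}}^2=O(m\alpha^2)$. By the chain rule, the two transcripts of $n$ users have divergence $O(n\varepsilon^2m\alpha^2)$, so $n=\Omega(N/m)$. Without privacy, $N=\Theta(1/\alpha^2)$ examples are necessary and sufficient, so $\Omega(N/m)$ users must speak.

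Next, let $\mathcal D$ be a point mass on a uniformly random $k$-bit string, and require the protocol to output that string. Item-level protocols solve this task with $O(k\log(2k)/\varepsilon^2)$ users. For every $m$, a private transcript of $n$ users has mutual information $O(n\varepsilon^2)$ with the string, so Fano's inequality gives $n=\Omega(k/\varepsilon^2)$. Without privacy, the same task requires $\Omega(k)$ bits.
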